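# Logging Policy Design without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of off-policy evaluation (OPE) is limited by the policy that logs the data. Douglas, Persson and Provost (2026) show that a Neyman allocation minimizes the mean squared error of inverse propensity weighting (IPW) among logging policies that overlap the target. We remove the overlap restriction, at every sample size $N$. When importance weights may be shrunk, the optimum is explicit: a Neyman allocation over the highest-reward actions, with a single clipping level. It improves on the Neyman allocation in error and earns at least as much reward. The worst-case excess error from requiring overlap is $(1/3+o(1))N^{-4/3}$, and the error ratio is unbounded for each $N$. For unclipped IPW, we determine exactly when the Neyman allocation remains optimal, prove that the general problem is NP-hard, and give an approximation scheme. The design extends to distributions over targets. When only an upper bound on rewards is known, its worst-case error is within a factor $4e$ of that of every adaptive experiment and every estimator.

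## 1 Introduction

Off-policy evaluation lets a firm assess a *target* policy from data gathered by a different *logging* policy. A firm that controls the logging policy must decide how to spend a limited number of observations across actions.

Consider a streaming platform that shows one recommendation per visit. A candidate recommender draws on a large catalog in which a few items are streamed often and most almost never. An unbiased IPW evaluation requires *overlap*: the logging policy must give positive probability to everything the candidate might show. The tail of the catalog can then absorb nearly all the traffic while contributing little to the candidate's value.

Douglas, Persson and Provost (2026), henceforth DPP, solve the design problem under overlap. Their central result, Proposition 5, says that each action should be logged in proportion to its target probability times the square root of its reward probability. Their Proposition 6 extends this to a distribution over targets. DPP observe that giving up overlap can reduce the mean squared error (MSE), and they list the restriction as a limitation of their theory. This paper solves the problem without it.

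**Summary of contributions.** Sections 2 and 3 set up the problem and give a necessary and sufficient condition for DPP's policy to minimize the MSE of IPW among *all* logging policies.

Section 4 contains our main result, Proposition 2. It gives the exact joint optimum over all logging policies and all ways of shrinking the importance weights. We then find the worst-case price of overlap, including its leading constant. For a firm that must keep the unclipped estimator, we show that exact optimization is NP-hard, and that any relative accuracy is attainable in polynomial time when reward probabilities are bounded away from one.

Section 5 relaxes the designer's information. We characterize the optimum for a distribution over targets. We also show that an upper bound on the rewards suffices to compete with arbitrary estimators and adaptive experiments.

Section 6 considers top-$k$ logging with unclipped IPW. For rare rewards, its sharp approximation factor is $(5+4\sqrt2)/7\approx1.52$.

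## 2 Setting

We use the model of DPP. The context set $\mathcal X$ and action set $\mathcal A$ are finite, with $|\mathcal A|\ge2$. In each of $N\ge1$ independent rounds, context $x$ arrives with probability $p(x)>0$, an action is drawn from the logging policy $\pi_l(\cdot|x)$, and a reward $R\sim\mathrm{Bernoulli}(\mu(a,x))$ is observed. Write $\bar\mu=\max\mu$ and
$$\langle f\rangle=\sum_xp(x)\sum_a\mu(a,x)f(a,x).$$
The value of a policy is $V(\pi)=\langle\pi\rangle$. The estimand is $V=V(\pi_t)$, which we assume is positive. A pair $(a,x)$ is *active* if $\pi_t(a|x)\mu(a,x)>0$ and *idle* otherwise. Let $n$ be the number of active pairs.

### 2.1 Inverse Propensity Weighting and Shrinkage

**Definition 1 (Design).** A *design* is a logging policy $\pi_l$ together with weights $g\ge0$ satisfying $\pi_lg\le\pi_t$. Its estimator is
$$\hat V=\frac1N\sum_{i=1}^Ng(A_i,X_i)R_i.$$

This is the class of shrunken weights of Su et al. (2020). It contains *unclipped IPW*, where $g=\pi_t/\pi_l$ on the support of $\pi_l$. It also contains *clipped IPW*, where $g=\min\{\lambda,\pi_t/\pi_l\}$. Inside this minimum we read $0/0=0$ and $u/0=\infty$ for $u>0$.

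Some restriction on the estimator is needed when $\mu$ is known, since the designer could otherwise report $V$ itself. Section 5.2 treats unrestricted estimators.

### 2.2 Objective: Minimize MSE over All Logging Policies

Let $W_x=\sum_a\pi_t(a|x)\sqrt{\mu(a,x)}$. DPP's solution is the Neyman allocation
$$\pi^{\mathrm{Ney}}(a|x)=\pi_t(a|x)\sqrt{\mu(a,x)}\,/\,W_x .$$
In a context with no active action, we let this policy and that of Proposition 2 equal $\pi_t$. We compare three quantities:

- $M_{\mathrm{ov}}=\big(\sum_xp(x)W_x^2-V^2\big)/N$, the MSE of unclipped IPW under $\pi^{\mathrm{Ney}}$;
- $M_{\mathrm{IPW}}$, the least MSE of unclipped IPW over all logging policies;
- $M^*$, the least MSE over all designs.

By definition, $M^*\le M_{\mathrm{IPW}}\le M_{\mathrm{ov}}$.

## 3 MSE Decomposition and the Choice of Support

### 3.1 Bias–Variance Tradeoff

For a design, call $z=\pi_lg$ the *retained target mass*. The magnitude of the bias and the second moment of one observation are
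$$B=\langle\pi_t-z\rangle,\qquad Q=\langle\pi_lg^2\rangle .$$

**Lemma 1 (MSE of a design).** *Let $\varphi(B)=(N-1)B^2+2VB-V^2$. Every design satisfies $(V-B)^2\le\bar\mu Q$ and*
$$N\cdot\mathrm{MSE}=NB^2+Q-(V-B)^2=Q+\varphi(B),\tag{1}$$
$$(1-\bar\mu)(B^2+Q/N)\le\mathrm{MSE}\le B^2+Q/N,\tag{2}$$
$$Q\ge\sum_xp(x)\Big(\sum_az\sqrt\mu\Big)^2.\tag{3}$$
*Equality holds in (3) if $\pi_l\propto z\sqrt\mu$ in each context where the inner sum is positive.*

*Proof.* See Appendix A.1.

The variance displayed by DPP omits the variation of the conditional mean across contexts. Under overlap that term does not depend on $\pi_l$, so their Propositions 5 and 6 are unaffected. Without overlap it does depend on $\pi_l$, and (1) includes it.

### 3.2 Choice of Action Set

For unclipped IPW, let $S$ be the set of active pairs that $\pi_l$ samples, and let $S_x$ be its actions in context $x$. A set $S$ is *feasible* if $S_x\neq\emptyset$ in every context that has no idle action.

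By Lemma 1, a best policy with a given feasible $S$ is the restricted Neyman allocation $\pi^S$. It is proportional to $\pi_t\sqrt\mu$ on $S_x$, and it plays idle actions if $S_x=\emptyset$. Its error is given by
$$N\cdot\mathrm{MSE}(\pi^S)=\sum_xp(x)\Big(\sum_{a\in S_x}\pi_t\sqrt\mu\Big)^2+\varphi\big(\langle\pi_t\mathbf 1_{S^c}\rangle\big).\tag{4}$$
There are exponentially many supports, but the optimality of full support can be checked one action at a time.

**Proposition 1 (When overlap is optimal).** *$M_{\mathrm{IPW}}=M_{\mathrm{ov}}$ if and only if every active pair satisfies*
$$(N-1)\,p(x)\pi_t(a|x)\mu(a,x)+2V+\pi_t(a|x)\ \ge\ \frac{2W_x}{\sqrt{\mu(a,x)}}.\tag{5}$$
*Any active pair that satisfies (5) strictly is sampled by every optimal policy for unclipped IPW.*

*Proof.* See Appendix A.2.

Condition (5) gives the exact sample size from which DPP's policy is optimal for their estimator. Their misaligned example has one context, $\mu=(.9,.1)$ and $\pi_t=(.1,.9)$. There the Neyman allocation is optimal precisely when $N\ge14$.

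## 4 Logging Policy Design under Full Information

### 4.1 The Optimal Design

In each context, list the active actions as $a_1,a_2,\dots$ in decreasing order of $\mu$, breaking ties arbitrarily. For $\lambda\ge0$, set $z_\lambda=0$ on idle pairs and
$$z_\lambda(a_k,x)=\min\Bigg\{\pi_t(a_k|x),\ \Bigg(\lambda-\sum_{i<k}\pi_t(a_i|x)\sqrt{\frac{\mu(a_i,x)}{\mu(a_k,x)}}\Bigg)_{\!+}\Bigg\}.\tag{6}$$
This rule keeps the highest-reward actions in full, keeps at most one action in part, and drops the rest.

**Proposition 2 (Optimal design without overlap).** *The equation*
$$\lambda=V+(N-1)\langle\pi_t-z_\lambda\rangle\tag{7}$$
*has a unique root $\lambda>0$. With this root, the design*
$$\pi_l^*(a|x)=\frac{z_\lambda(a,x)\sqrt{\mu(a,x)}}{\sum_{a'}z_\lambda(a',x)\sqrt{\mu(a',x)}},\qquad g^*=\min\Big\{\lambda,\frac{\pi_t}{\pi_l^*}\Big\}$$
*minimizes the MSE over all designs.*

*Proof.* See Appendix A.4.

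One number therefore determines both the clipping level and the support in every context. The right side of (7) is piecewise linear with at most $2n$ breakpoints. Sorting and binary search find $\lambda$ in $O(n\log n)$ arithmetic operations and square roots.

As $N\to\infty$ on a fixed instance, $B^2\le M_{\mathrm{ov}}\to0$, so $\pi_l^*\to\pi^{\mathrm{Ney}}$. DPP's policy is thus the large-sample limit of the optimum.

DPP show that their policy is at least as good as on-policy evaluation in both error and reward. The optimal design stands in the same relation to their policy.

**Corollary 1 (Lower error and higher reward).**
$$M^*\le\frac{V^2}{V^2+M_{\mathrm{ov}}}\,M_{\mathrm{ov}},\qquad V(\pi_l^*)\ge V(\pi^{\mathrm{Ney}})\ge V(\pi_t).$$
*In particular, $M^*<M_{\mathrm{ov}}$ whenever $M_{\mathrm{ov}}>0$.*

*Proof.* See Appendix A.5.

In the misaligned example with $N=11$, equation (7) gives $\lambda=.69$ and $z_\lambda=(.1,.39)$. The three approaches compare as follows.

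| Design | $\pi_l(a_1)$ | $N\cdot\mathrm{MSE}$ | $V(\pi_l)$ |
|---|---|---|---|
| On-policy | .100 | .1476 | .180 |
| Neyman allocation | .250 | .1116 | .300 |
| Proposition 2 | .435 | .0596 | .448 |

### 4.2 The Price of Overlap

DPP's simulations suggest that requiring overlap costs little. The next result gives the sharp form of that statement and shows where it fails.

**Proposition 3 (Price of overlap).** *Let $N\ge1$.*

*(a) Every instance satisfies $M_{\mathrm{ov}}-M^*\le\frac13N^{-4/3}$.*

*(b) Some instance with one context and two actions satisfies*
$$M_{\mathrm{ov}}-M_{\mathrm{IPW}}\ge\tfrac13N^{-4/3}\big(1-\tfrac43N^{-1/3}\big).$$

*(c) Take one context, a uniform target on $K\ge2N^{2/3}$ actions, and $\mu(a_k)=k^{-3/2}$. Then*
$$\frac{M_{\mathrm{ov}}}{V^2}\ge\frac{\sqrt K/9-1}{N},\qquad\frac{M_{\mathrm{IPW}}}{V^2}\le27N^{-2/3}.$$
*Moreover, every design that logs with $\pi^{\mathrm{Ney}}$ has $\mathrm{MSE}/V^2\ge1-2NK^{-1/4}$.*

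*Proof.* See Appendix A.6.

By (a) and (b), the worst-case excess error is $(1/3+o(1))N^{-4/3}$, with or without clipping. By (c), the ratio $M_{\mathrm{ov}}/M_{\mathrm{IPW}}$ is unbounded at each $N$. On a long-tailed catalog, truncated logging has a relative error bound that does not depend on catalog size. No reweighting of data from the Neyman allocation matches this, so the gain comes from the logging policy.

### 4.3 Unclipped IPW

With unclipped weights, each action must be kept or dropped in full. This makes the problem combinatorial. Below, all inputs are rational numbers written in binary.

**Proposition 4 (Complexity of the unclipped problem).**

*(a) For each fixed $N$, finding a policy that attains $M_{\mathrm{IPW}}$ is NP-hard, even with one context and $\bar\mu\le1/2$.*

*(b) If $\bar\mu<1$ and $0<\varepsilon\le1$, a policy whose unclipped IPW error is at most $(1+\varepsilon)M_{\mathrm{IPW}}$ can be found in time polynomial in the input length, $1/\varepsilon$ and $1/(1-\bar\mu)$.*

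*(c) If $\bar\mu=1$ is allowed, no polynomial-time algorithm achieves any constant factor unless $\mathrm P=\mathrm{NP}$, even with two contexts.*

*Proof.* See Appendix A.7.

## 5 Logging Policy Design under Partial Information

### 5.1 A Distribution over Targets

Suppose the target will be $\pi_j$ with probability $q_j>0$, for $j=1,\dots,J$, and that $V_j=V(\pi_j)>0$. The logging policy is shared, while each target has its own weights. The objective is $\sum_jq_j\mathrm{MSE}_j$.

**Proposition 5 (Optimal design for a distribution over targets).** *Given $\pi_l$, let $\lambda_j$ be the unique positive root of*
$$\lambda_j=V_j+(N-1)\big\langle(\pi_j-\lambda_j\pi_l)_+\big\rangle.\tag{8}$$
*Then $g_j=\min\{\lambda_j,\pi_j/\pi_l\}$ are optimal weights for $\pi_l$. The policy $\pi_l$ is optimal if and only if, in each context, it is supported on the maximizers of*
$$I(a,x)=\mu(a,x)\sum_jq_j\,g_j(a,x)^2 .$$
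*An optimal policy exists. One is $\pi_l\propto\big(\mu\sum_jq_jz_j^2\big)^{1/2}$, where $(z_j)$ solves the convex program*
$$\min_{0\le z_j\le\pi_j}\ \sum_xp(x)\Bigg(\sum_a\sqrt{\mu\sum_jq_jz_j^2}\Bigg)^{2}+\sum_jq_j\big[(N-1)B_j^2+2V_jB_j\big],\qquad B_j=\langle\pi_j-z_j\rangle.\tag{9}$$

*Proof.* See Appendix A.3.

Fixing $z_j=\pi_j$ recovers DPP's second-moment pseudo-target. Clipping keeps the index $I$ of an unsampled action finite, which is why the optimum can omit it.

### 5.2 An Upper Bound on $\mu$

Now suppose the designer knows only that $0\le\mu\le m$, for a given function $m$ with values in $[0,1]$. For example, $m$ may be an upper confidence bound from earlier data. Let $\langle\cdot\rangle_m$ denote the bracket computed with $m$, and assume $\langle\pi_j\rangle_m>0$ for each $j$.

The *envelope design* is the design of Proposition 5 computed with $m$ in place of $\mu$, and with $(N-1,V_j)$ replaced by $(N,0)$ in (8) and (9). For one target, it is given by the formulas of Proposition 2 with $m$ in place of $\mu$ and $\lambda=N\langle\pi_t-z_\lambda\rangle_m$.

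We compare it with *adaptive experiments*, which may choose each action using the current context, all earlier data, and independent randomization.

**Proposition 6 (Optimality among all experiments and estimators).** *Let $\hat V_j$ be the estimators of the envelope design. For every adaptive experiment with $N$ rounds and all estimators $T_j$ based on it,*
$$\sum_jq_j\sup_{0\le\mu\le m}\mathbb E_\mu\big(\hat V_j-V_\mu(\pi_j)\big)^2\ \le\ 4e\sum_jq_j\sup_{0\le\mu\le m}\mathbb E_\mu\big(T_j-V_\mu(\pi_j)\big)^2 .$$

*Proof.* See Appendix A.8.

The competitors include the direct method and doubly robust estimators. For the Neyman allocation with IPW, no constant would suffice. Indeed, take $m(a_k)=k^{-3/2}$ and let $K\to\infty$. By Proposition 3(c), its worst-case error is an unbounded multiple of that of the estimator $T\equiv0$.

## 6 Discussion

A firm may be unable both to change its estimator and to deploy an arbitrary support. For such restrictions DPP recommend top-$k$ logging on the strength of simulations. We give a guarantee for a version of this rule. A *top-$k$ Neyman policy* is a policy $\pi^S$ in which $S_x$ consists of the first $k_x\ge0$ active actions in the order of Section 4.1.

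**Proposition 7 (Top-$k$ logging).** *Suppose that $\bar\mu<1$ and that every context has an idle action. Let $\rho=(5+4\sqrt2)/7$. Some top-$k$ Neyman policy has unclipped IPW error at most*
$$\frac{\rho}{1-\bar\mu}\,M_{\mathrm{IPW}}.$$
*The statement is false if $\rho$ is replaced by any smaller constant.*

*Proof.* See Appendix A.9.

An idle action exists whenever the target does not use the whole catalog.

## 7 Related Work

The closest work is DPP, whose model and question we adopt. The Neyman (1934) allocation for IPW also appears in Tucker and Joachims (2022). Wan et al. (2022) add safety constraints, and Liu and Zhang (2024) treat sequential problems. These papers minimize variance, while we allow the logging policy to introduce bias.

A second literature shrinks weights for a *fixed* logging policy. Ionides (2008) studies clipping. Su et al. (2020) derive clipping by minimizing an MSE bound over the weights of Definition 1, and the pointwise minimization in our Lemma 2(a) is theirs. Liu et al. (2026) give a closed-form clipping threshold. Lopez et al. (2021) restrict the estimator to selected actions, and de Chaisemartin (2021) downweights imprecise strata. Our contribution relative to these papers is the exact joint optimization with the logging policy.

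Ma et al. (2022) determine the minimax risk, up to constants, for a fixed logging policy in a multi-armed bandit. They also solve a subset-selection problem within a constant factor by convex relaxation. Proposition 6 is a design counterpart of their theorem that allows contexts, action-specific reward bounds and adaptive sampling. Its proof uses the classical two-point method, in the manner of Donoho and Liu (1991).

In survey sampling, deliberately excluding units is called cut-off sampling. Benedetti et al. (2010) choose the excluded set by simulated annealing. Designs and estimators are optimized jointly by Aronow and Lopatto (2026) for unbiased estimation of totals, and by Hull (2026) and Sudijono et al. (2026) for finite-population treatment effects.

Finally, the index condition in Proposition 5 has the form of the equivalence theorem of Kiefer and Wolfowitz (1960). Proposition 4(b) uses the standard rounding of a dynamic program, which goes back to Ibarra and Kim (1975).

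## 8 Conclusion and Future Work

For a known target, the optimal logging policy without overlap is a Neyman allocation over the highest-reward actions, and one scalar equation fixes its support and clipping level. It has lower error than the overlap-constrained optimum and earns at least as much reward. The gain is small in absolute terms but can be arbitrarily large relative to the optimal error.

**Limitations.** The closed form relies on clipping, and Proposition 4 shows that the unclipped optimum is hard to compute. Unlike the Neyman allocation, our designs depend on $N$ and on the context distribution. We do not claim that the factor $4e$, or the dependence on $\bar\mu$ in Proposition 7, is sharp.

**Future work.** We leave open the sharp price of overlap for a distribution over targets, and the approximability of the unclipped problem in that setting.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

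Each summand $g(A_i,X_i)R_i$ has mean $\langle z\rangle=V-B$ and second moment $Q$. This gives (1). By Cauchy–Schwarz,
$$(V-B)^2=\langle\pi_lg\rangle^2\le\langle\pi_l\rangle\,Q\le\bar\mu Q,$$
which gives (2). In each context, Jensen's inequality gives $\big(\sum_a\pi_lg\sqrt\mu\big)^2\le\sum_a\pi_lg^2\mu$. Equality holds if $g\sqrt\mu$ is constant on the support of $\pi_l$. This proves (3) and its equality case. ∎

### A.2 Proof of Proposition 1

For an active pair $e=(a,x)$, put $w_e=\pi_t\sqrt\mu$ and $v_e=p(x)\pi_t\mu$. Suppose the set $D$ of active pairs is dropped. Let $B=\sum_{e\in D}v_e$, and let $d_x$ be the sum of $w_e$ over the dropped pairs in context $x$. By (4),
$$N(\mathrm{MSE}-M_{\mathrm{ov}})=(N-1)B^2+2VB+\sum_xp(x)(d_x^2-2W_xd_x).$$
Expanding the squares gives $\sum_{e\in D}\Delta_e$, plus one nonnegative term for each pair of distinct elements of $D$, where
$$\Delta_e=v_e\Big[(N-1)v_e+2V+\pi_t(a|x)-2W_x/\sqrt{\mu(a,x)}\Big].$$
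Condition (5) says $\Delta_e\ge0$. If it holds for all $e$, no set $D$ lowers the MSE. If it fails for $e$, then $D=\{e\}$ lowers the MSE, and this choice is feasible because $|\mathcal A|\ge2$. Finally, if $\Delta_e>0$ and $e\in D$, restoring $e$ preserves feasibility and strictly lowers the MSE. ∎

### A.3 Proof of Proposition 5

We prove a slightly more general statement, which also serves Propositions 2 and 6. Fix $\alpha,\beta_j\ge0$ with $\alpha+\beta_j>0$. For a design for target $j$, let
$$L_j=Q_j+\alpha B_j^2+2\beta_jB_j .$$
Given $\pi_l$, consider the equation
$$\lambda_j=\beta_j+\alpha\langle(\pi_j-\lambda_j\pi_l)_+\rangle.\tag{10}$$
Its right side is continuous and nonincreasing in $\lambda_j$, and positive at zero. Hence it has a unique positive root. Define $g_j$ and $I$ from these roots as in Proposition 5.

**Lemma 2 (Optimality conditions).**

*(a) For this $\pi_l$, the weights $g_j$ minimize $L_j$.*

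*(b) The design $(\pi_l,(g_j))$ minimizes $\sum_jq_jL_j$ if and only if $\pi_l(\cdot|x)$ is supported on the maximizers of $I(\cdot,x)$ for each $x$.*

*Proof.* Since $\pi_j-\pi_lg_j=(\pi_j-\lambda_j\pi_l)_+$, equation (10) reads $\lambda_j=\beta_j+\alpha B_j$. Therefore any other design $(\pi',g_j')$ satisfies
$$L_j'-L_j=(Q_j'+2\lambda_jB_j')-(Q_j+2\lambda_jB_j)+\alpha(B_j'-B_j)^2.\tag{11}$$
We have $\pi'(g_j'-g_j)^2\ge0$ and $(\lambda_j-g_j)(\pi_j-\pi'g_j')\ge0$. Adding the first inequality to twice the second gives, pointwise,
$$\pi'g_j'^2+2\lambda_j(\pi_j-\pi'g_j')\ \ge\ 2g_j\pi_j-\pi'g_j^2 .$$
Equality holds at $(\pi',g_j')=(\pi_l,g_j)$, because $(\lambda_j-g_j)(\pi_j-\pi_lg_j)=0$. Applying $\langle\cdot\rangle$ and using (11),
$$L_j'-L_j\ge\langle(\pi_l-\pi')g_j^2\rangle .$$
Taking $\pi'=\pi_l$ proves (a). Averaging over $j$ gives
$$\sum_jq_j(L_j'-L_j)\ge\sum_xp(x)\sum_a(\pi_l-\pi')I.\tag{12}$$
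The right side is nonnegative under the support condition, which proves sufficiency in (b).

For necessity, suppose the support condition fails. Choose $\pi'$ supported on the maximizers of $I$, so that the right side of (12) equals $-\gamma<0$. Use the policy $\pi^\epsilon=(1-\epsilon)\pi_l+\epsilon\pi'$ with weights $\min\{\lambda_j,\pi_j/\pi^\epsilon\}$, keeping each $\lambda_j$ fixed. Then $Q_j^\epsilon+2\lambda_jB_j^\epsilon=\langle\psi_j(\pi^\epsilon)\rangle$. Here $\psi_j\equiv0$ where $\pi_j=0$, and elsewhere
$$\psi_j(u)=\begin{cases}2\lambda_j\pi_j-\lambda_j^2u,&0\le u\le\pi_j/\lambda_j,\\ \pi_j^2/u,&u\ge\pi_j/\lambda_j.\end{cases}$$
This function is continuously differentiable on $[0,\infty)$, and its derivative at $\pi_l$ is $-g_j^2$. Also $B_j^\epsilon-B_j=O(\epsilon)$. By (11), the objective changes by $-\gamma\epsilon+o(\epsilon)$, so the design is not optimal. ∎

Now take $(\alpha,\beta_j)=(N-1,V_j)$. By (1), $L_j=N\cdot\mathrm{MSE}_j+V_j^2$, so Lemma 2 gives the characterization in Proposition 5.

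For existence, put $z_j=\pi_lg_j$. Jensen's inequality, as in (3), shows that $\sum_jq_jQ_j$ is at least the first term of (9). Conversely, given $(z_j)$, take $\pi_l\propto(\mu\sum_jq_jz_j^2)^{1/2}$ and $g_j=z_j/\pi_l$ on its support. In a context where that expression vanishes identically, take any $\pi_l$ and $g_j=0$. This design has the biases $B_j$ of (9) and attains the bound.

The objective of (9) is continuous on a compact box, so it has a minimizer. It is convex because the square of a sum of norms is convex. The same argument applies to any admissible $(\alpha,\beta_j)$. ∎

### A.4 Proof of Proposition 2

We treat the general equation $\lambda=\beta+\alpha\langle\pi_t-z_\lambda\rangle$. It includes (7) and the equation of the envelope design. Its right side is continuous, nonincreasing and positive at zero, so it has a unique positive root.

Fix a context with an active action. Write $\pi_i,z_i,\pi_i^*$ for the values of $\pi_t,z_\lambda,\pi_l^*$ at $a_i$. Put $s_i=\sqrt{\mu(a_i,x)}$ and $C_k=\sum_{i\le k}\pi_is_i$. Then (6) says
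$$z_is_i=\min\{\pi_is_i,\ (\lambda s_i-C_{i-1})_+\}.$$
We have $z_1>0$. If $z_i<\pi_i$, then $\lambda s_i<C_i$, so all later coordinates of $z$ vanish.

Let $k$ be the last index with $z_k>0$, and put $W=\sum_iz_is_i=C_{k-1}+z_ks_k$. If $z_k<\pi_k$, then $W=\lambda s_k$. If $z_k=\pi_k$, then $W=C_k\le\lambda s_k$, and if $a_{k+1}$ exists, $z_{k+1}=0$ gives $\lambda s_{k+1}\le W$. In both cases,
$$\lambda s_i\ge W\quad(i\le k),\qquad\lambda s_i\le W\quad(i>k).$$

Since $\pi_i^*=z_is_i/W$, it follows that $\lambda\pi_i^*\ge z_i$, with equality whenever $z_i<\pi_i$. Thus $\min\{\pi_i,\lambda\pi_i^*\}=z_i$ for every active action. So $\lambda$ is the root of (10) for $\pi_l^*$, and $\pi_l^*g^*=z_\lambda$ on active pairs.

It remains to check the index $I=\mu(g^*)^2$. For $i\le k$ we have $g^*=W/s_i$, so $I=W^2$. For $i>k$ we have $g^*=\lambda$, so $I=\lambda^2s_i^2\le W^2$. On idle pairs $I=0$, which also covers contexts with no active action. Lemma 2(b) completes the proof. ∎

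### A.5 Proof of Corollary 1

Log with $\pi^{\mathrm{Ney}}$ and multiply the IPW weights by $\theta\in[0,1]$. The MSE is $(1-\theta)^2V^2+\theta^2M_{\mathrm{ov}}$. Taking $\theta=V^2/(V^2+M_{\mathrm{ov}})$ gives the first claim.

In a context with an active action, $\pi_l^*$ is $\pi^{\mathrm{Ney}}$ reweighted by $z_i/\pi_i$. Both $z_i/\pi_i$ and $\mu(a_i,x)$ are nonincreasing in $i$, so their covariance under $\pi^{\mathrm{Ney}}$ is nonnegative. The reweighting therefore cannot lower the mean of $\mu$. Likewise, $\pi^{\mathrm{Ney}}$ is $\pi_t$ reweighted by $\sqrt\mu$, which is DPP's argument for the last inequality. In the other contexts the three policies coincide. ∎

### A.6 Proof of Proposition 3

**(a)** Fix any design. In each context define
$$r=\sum_a(\pi_t-z),\quad v=\sum_az\mu,\quad b=\sum_a(\pi_t-z)\mu,\quad w=\sum_az\sqrt\mu,\quad d=\sum_a(\pi_t-z)\sqrt\mu .$$
Let $\mathbb E$ average over contexts, and put $\bar v=\mathbb Ev$. Then $\mathbb Eb=B$, $V=\bar v+B$ and $W_x=w+d$. By (1) and (3),
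$$N(M_{\mathrm{ov}}-\mathrm{MSE})\le\mathbb E[2wd+d^2]-2\bar vB-B^2-NB^2 .$$

Cauchy–Schwarz gives $w^2\le(1-r)v$ and $d^2\le rb\le b$. Put $c=4/(3\sqrt3)$. Since $v\le1-r$ and $4r(1-r)^2\le16/27=c^2$, we have $4r(1-r)v\le\min\{v,c^2\}$. Applying Cauchy–Schwarz across contexts gives $\mathbb E[2wd]\le\sqrt B\min\{\sqrt{\bar v},c\}$. Hence
$$N(M_{\mathrm{ov}}-\mathrm{MSE})\le\sqrt B\,\Big[\min\{\sqrt{\bar v},c\}+\sqrt B\,(1-2\bar v-B)\Big]-NB^2 .$$

We claim the bracket is at most $c$. This is immediate if $\bar v\ge1/2$. Otherwise, maximizing over $B$ gives
$$\sqrt B(1-2\bar v-B)\le\tfrac c2(1-2\bar v)^{3/2}\le\tfrac c2-c\bar v .$$
The bracket is then at most $\frac c2+\sqrt{\bar v}-c\bar v\le\frac c2+\frac1{4c}\le c$, because $c^2\ge1/2$.

Finally, $c\sqrt B-NB^2$ is largest at $B=N^{-2/3}/3$, where it equals $N^{-1/3}/3$. Dividing by $N$ proves (a).

**(b)** Let $t=N^{-1/3}$, $\pi_t=(2/3,1/3)$ and $\mu=(1,t^2)$. Then
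$$M_{\mathrm{ov}}=t^3\,\frac{(2+t)^2-(2+t^2)^2}{9}=\frac{4t^4-3t^5-t^7}{9}.$$
Logging only the first action has variance zero and MSE $t^4/9$. The difference is $\frac13t^4(1-t-t^3/3)\ge\frac13t^4(1-\frac43t)$.

**(c)** Here $1\le KV\le3$ and $KW_x=\sum_{k\le K}k^{-3/4}\ge K^{1/4}$. This gives the bound on $M_{\mathrm{ov}}$.

Now use the Neyman allocation on the first $h=\lceil N^{2/3}\rceil\le2N^{2/3}$ actions. Comparison with integrals gives $KB\le2h^{-1/2}$ and $K\sqrt Q\le4h^{1/4}$. By (2),
$$M_{\mathrm{IPW}}/V^2\le4/h+16\sqrt h/N\le27N^{-2/3}.$$

Under $\pi^{\mathrm{Ney}}$, a round yields a reward with probability $\sum_kk^{-9/4}/\sum_kk^{-3/4}\le2K^{-1/4}$. So with probability at least $1-2NK^{-1/4}$, no reward is seen and $\hat V=0$ whatever the weights. ∎

### A.7 Proof of Proposition 4

We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $h_i$ with sum $T$, it asks whether some subset sums to $T/2$.

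**(a)** Take one context, $\pi_t(a_i)=h_i/T$ and $\mu\equiv1/(N+1)$. If target mass $r$ is dropped, (4) gives
$$\mathrm{MSE}=r^2\mu^2+(1-r)^2\mu(1-\mu)/N=\mu^2\big[r^2+(1-r)^2\big].$$
An optimal policy has $r=1/2$ exactly when a partition exists.

**(b)** Put $\delta=\varepsilon(1-\bar\mu)/3$ and $\eta=\delta/(2n+2)$, so that $(1+\eta)^{n+1}\le1+\delta$. For each active pair, let $w=\pi_t\sqrt\mu$, and choose a rational $\tilde w>0$ with $w^2\le\tilde w^2\le(1+\eta)w^2$. Define
$$\tilde Q(S)=\sum_xp(x)\Big(\sum_{S_x}\tilde w\Big)^2 .$$
The policy proportional to $\tilde w$ on $S_x$ has second moment $\sum_xp(x)(\sum_{S_x}\tilde w)(\sum_{S_x}w^2/\tilde w)\le\tilde Q(S)$.

Process the active pairs one at a time, context by context, maintaining a list of partial supports. The *state* of a partial support has three coordinates: its bias so far, its $\tilde Q$ over finished contexts, and the square of its kept $\tilde w$-weight in the current context. Each step is as follows.

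1. Extend every listed support in both ways, keeping or dropping the pair.
2. If the pair finishes context $x$, discard infeasible supports. Add $p(x)$ times the third coordinate to the second, and reset the third to zero.
3. Keep one support in each cell of a geometric grid of ratio $1+\eta$ on the three coordinates, with zero as a separate cell in each coordinate.

Nonzero coordinates lie in $[2^{-\ell},2^\ell]$, with $\ell$ polynomial in the input length. So the list has $O((\ell/\eta)^3)$ entries, and the running time is as claimed.

Fix an optimal support, with bias $B$ and second moment $Q$. We claim that after $i$ steps some listed state is coordinatewise at most $(1+\eta)^i$ times the state of this support, and that their third coordinates vanish together. To see this, extend both supports by the same decision. Steps 1 and 2 preserve the comparison and feasibility, and step 3 loses a factor of at most $1+\eta$.

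Hence some final support has $B'\le(1+\delta)B$ and $\tilde Q'\le(1+\delta)Q$. Output the policy proportional to $\tilde w$ on the listed support that minimizes $\tilde Q'+\varphi(B')$. Since $\varphi$ is increasing on $[0,\infty)$,
$$N(\mathrm{MSE}-M_{\mathrm{IPW}})\le\delta\big[Q+3(N-1)B^2+2VB\big].$$
By Lemma 1, $2VB\le(V-B)^2+3B^2\le Q+3B^2$. The right side is therefore at most $3\delta(Q+NB^2)$. By (2), this is at most $\varepsilon NM_{\mathrm{IPW}}$.

**(c)** Fix a rational factor $C\ge1$, and let $\delta=1/(4CNT^2)$. Context 1 has probability $1-\delta$. There the target splits equally between an action with $\mu=1$ and an action with $\mu=0$. Context 2 has probability $\delta$, with $\pi_t(a_i)=h_i/T$ and $\mu\equiv1$.

Dropping the active action of context 1 gives an MSE of at least $1/16$. Otherwise, if mass $r$ is dropped in context 2, (4) gives
$$\mathrm{MSE}=\delta^2r^2+\delta(1-\delta)(r-\tfrac12)^2/N .$$
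If a partition exists, then $M_{\mathrm{IPW}}\le\delta^2/4$. If none exists, then $|r-\frac12|\ge1/(2T)$, so $M_{\mathrm{IPW}}\ge\delta/(8NT^2)=2C\cdot\delta^2/4$. A $C$-approximation would distinguish the two cases. ∎

### A.8 Proof of Proposition 6

In this proof, brackets, $B$ and $Q$ are computed with $m$. Put $U_j=B_j^2+Q_j/N$. The bias and second moment of a fixed design are nondecreasing in $\mu$. So by (2), its worst-case MSE for target $j$ is at most $U_j$. By Appendix A.3 with $(\alpha,\beta_j)=(N,0)$, the envelope design minimizes $\sum_jq_jU_j$.

Fix an adaptive experiment, and let $P_0$ be the law of its data under $\mu_0=m/2$. Define the logging policy
$$\bar\pi(a|x)=\frac1N\sum_{i=1}^NP_0(A_i=a\mid X_i=x),$$
which does not depend on $j$. It suffices to find, for each target, weights for $\bar\pi$ such that every estimator in the experiment has worst-case MSE at least $U_j/(4e)$.

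Fix a target $\pi$ and drop the index $j$. Let $\lambda$ and $g$ be given by (10) for $\bar\pi$, with $(\alpha,\beta)=(N,0)$. Then $\lambda=NB>0$. Put
$$\kappa=B/\sqrt U\le1,\qquad h=\kappa g/\lambda\in[0,\kappa],\qquad\mu_\pm=\tfrac m2(1\pm h).$$
Both $\mu_\pm$ lie between $0$ and $m$. Since $g=\lambda$ wherever $\bar\pi g<\pi$, we have $\langle\pi g\rangle=Q+\lambda B$. The two values of the target therefore differ by
$$V_+-V_-=\langle\pi h\rangle=\kappa\Big(\frac{Q}{NB}+B\Big)=\sqrt U.$$

Let $P_\pm$ be the laws of the data under $\mu_\pm$. We claim that $\mathrm{KL}(P_0\|P_\pm)\le1/2$. If $Q=0$, then $\mu_\pm=\mu_0$ wherever $\bar\pi>0$, and the divergences vanish. If $Q>0$, then $1-\kappa^2=Q/(NU)>0$. The law $\mathrm{Ber}(mu)$ is the mixture of $\mathrm{Ber}(u)$, with weight $m$, and a point mass at zero. Convexity of the divergence thus gives
$$\mathrm{KL}\big(\mathrm{Ber}(\mu_0)\,\|\,\mathrm{Ber}(\mu_\pm)\big)\le-\frac m2\log(1-h^2)\le\frac{mh^2}{2(1-\kappa^2)}.$$
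The rules generating contexts and actions are the same under all three laws. By the chain rule,
$$\mathrm{KL}(P_0\|P_\pm)\le\frac{N\langle\bar\pi h^2\rangle}{2(1-\kappa^2)}=\frac{N\kappa^2Q}{2\lambda^2(1-\kappa^2)}=\frac12 .$$

Let $f_\pm$ be densities of $P_\pm$. Jensen's inequality under $P_0$ gives
$$\int\sqrt{f_+f_-}\ge\exp\Big(-\tfrac12\mathrm{KL}(P_0\|P_+)-\tfrac12\mathrm{KL}(P_0\|P_-)\Big)\ge e^{-1/2}.$$
For any estimator $T$, pointwise minimization and then Cauchy–Schwarz give
$$\frac12\int\big[(T-V_+)^2f_++(T-V_-)^2f_-\big]\ge\frac U2\int\frac{f_+f_-}{f_++f_-}\ge\frac U4\Big(\int\sqrt{f_+f_-}\Big)^2\ge\frac U{4e}.$$
The left side is at most the worst-case MSE of $T$. ∎

### A.9 Proof of Proposition 7

In a fixed context, give the active action $a_i$ the weight $w_i=\pi_t\sqrt\mu$ and the value $v_i=\pi_t\mu$. Extend both additively to sets. The ratios $v_i/w_i$ are nonincreasing. Let $P_k=\{a_1,\dots,a_k\}$, and take complements among the active actions.

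**Lemma 3 (Rounding to a prefix).** *For any set $S$ of active actions, there is a random prefix $P$ with*
$$\mathbb E\,w(P)^2\le\rho\,w(S)^2,\qquad\mathbb E\,v(P^c)^2\le\rho\,v(S^c)^2 .$$

*Proof.* Among fractional sets of a given weight, filling in order of $v_i/w_i$ maximizes the value. So if $w(S)=w(P_k)$ for some $k\ge0$, take $P=P_k$. Otherwise $w(S)=w(P_{k-1})+yw_k$ with $0<y<1$, and
$$v(S^c)\ge v(P_k^c)+(1-y)v_k .$$
Put $t=w(S)/w_k\ge y$ and $t'=v(S^c)/v_k\ge1-y$. Since $a_k$ lies in either $S$ or $S^c$, we also have $\max\{t,t'\}\ge1$.

Take $P=P_k$ with probability $\theta$, and $P=P_{k-1}$ otherwise. Define
$$f(t,y)=\frac{\rho t^2-(t-y)^2}{2(t-y)+1},$$
which is nonnegative for $t\ge y$. We have $\mathbb E\,w(P)^2/w_k^2=(t-y)^2+\theta\,(2(t-y)+1)$. So the first required inequality holds if $\theta\le f(t,y)$. In the same way, the second holds if $1-\theta\le f(t',1-y)$. It therefore suffices to prove
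$$f(t,y)+f(t',1-y)\ge1 .$$

With $L=t-y\ge0$, the derivative $\partial f/\partial t$ has the sign of $\rho\,[L(L+1)+y(1-y)]-L(L+1)$, which is nonnegative. By symmetry, assume $t\ge1$, and put $u=1-y$. Then
$$f(t,y)+f(t',u)-1\ \ge\ f(1,y)+f(u,u)-1=\frac{1+u}{1+2u}\big[2\rho u^2-(\rho+1)u+\rho-1\big].$$
Since $7\rho^2-10\rho-1=0$, the bracket has zero discriminant. It equals $2\rho(u-u_0)^2\ge0$, where $u_0=\sqrt2-1$. ∎

Apply Lemma 3 in each context to an optimal support, with bias $B$ and second moment $Q$. The resulting random support is feasible because every context has an idle action. It satisfies $\mathbb EQ'\le\rho Q$ and, by Minkowski's inequality, $\mathbb EB'^2\le\rho B^2$. So some realization has $B'^2+Q'/N\le\rho(B^2+Q/N)$. The two sides of (2) now give the upper bound.

For sharpness, let $u=u_0$ and take one context with $\pi_t=(u,1,0)/(1+u)$. Give all actions the same $\mu$, chosen so that $N\mu/(1-\mu)=1+2u$. In units of $\mu(1-\mu)/(N(1+u)^2)$, equation (4) gives the following errors.

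| Support | $\emptyset$ | $\{a_1\}$ | $\{a_1,a_2\}$ | $\{a_2\}$ |
|---|---|---|---|---|
| MSE | $(1+2u)(1+u)^2$ | $(1+u)^2$ | $(1+u)^2$ | $1+u^2+2u^3$ |

Raising $\mu(a_1)$ by an arbitrarily small amount makes the first three supports the only top-$k$ supports. The ratio of their best error to $M_{\mathrm{IPW}}$ is then arbitrarily close to $(1+u)^2/(1+u^2+2u^3)=\rho$. Since $\bar\mu\to0$ as $N\to\infty$, no smaller constant can replace $\rho$. ∎
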